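# Sharp sparsity bounds for spectral and Cholesky factorisation on trees with delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sparse the spectral factors of $\mathbf M^*\mathbf M$ can be, when $\mathbf M$ is a matrix of pure delays structured by a tree with $m$ edges and maximum degree three. Such matrices arise in the optimal control of transportation networks. With unit delays, the sparsest spectral factor has $(2+o(1))\,m\log_2m$ coefficients in the worst case, and the sparsest triangular one can have $m^2/4+O(m)$. With delays of up to $m$ steps, the quadratic bound can hold for every spectral factor. In contrast, a suitably ordered Cholesky factorisation over non-commuting shift operators needs at most $12m$ coefficients for unit delays, and $\Theta(m\log m)$ in the worst case for arbitrary delays. Some fill-in must be accepted to achieve this, since orderings without fill-in can need $m^2/8$ coefficients.

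## 1 Introduction

This paper measures how much sparsity is lost when a matrix of delays is factorised in a time invariant way. The question comes from linear quadratic regulator (LQR) problems on networks, which lead to equations of the form
$$\mathbf M^*\mathbf Mz=b,\tag{1}$$
where $\mathbf M$ is a sparse matrix of shift operators. The classical way to solve (1) is spectral factorisation [1]. This writes $\mathbf M^*\mathbf M=\mathbf L\mathbf L^*$ with $\mathbf L$ invertible and polynomial in the forward shift.

Optimal controllers for transportation networks are known to have considerable structure [2]. Adlercreutz and Pates [3] approach this through a Cholesky factorisation whose entries mix forward and backward shifts. On a tree, their factor has no fill-in. They also give a path with four edges for which no triangular spectral factor is free of fill-in [3, Theorem 3]. That example separates the two methods by one non-zero entry. It leaves open how large the gap can be, and whether it survives when the spectral factor need not be triangular. It also leaves open whether the gap survives when real coefficients are counted, since one entry of their factor can contain many.

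Hansson and Löfberg [4] have since solved the Riccati equation for every orientation of a transportation tree with unit delays, using a height function and the components of its superlevel sets. The levels used below are their heights, reversed in sign and extended to general delays. Their formulas also display the dense diagonal-plus-rank-one blocks behind our Theorem 1. They factorise the feedback gain rather than $\mathbf M^*\mathbf M$, and their sparsity bounds are upper bounds.

Our main contribution is to answer the three questions above. As an illustration, consider a complete tree with 3069 links, in which every inner facility has three neighbours and all transportation is directed towards the centre. The factor from [3] has 7671 non-zero entries. We show that every triangular spectral factor, in every ordering, has exactly 2 362 359. No Cholesky factor has more on any tree of this size and maximum degree.

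The general picture is as follows. The table gives the smallest number of real coefficients in a factor of each type, in the worst case over trees of maximum degree three. The upper bounds hold for all $m$. The lower bounds hold for infinitely many $m$, and for every choice of non-zero weights.

| Type of factor | Unit delays | Arbitrary delays |
|---|---|---|
| Triangular spectral | $m^2/4+O(m)$ | $m^2/4+O(m)$ |
| Any spectral | $(2+o(1))\,m\log_2m$ | $m^2/4+O(m)$ |
| Cholesky without fill-in, as in [3] | $\Theta(m^2)$ | $\Theta(m^2)$ |
| Cholesky in the best ordering | $\Theta(m)$ | $\Theta(m\log m)$ |

Section 2.1 describes all the factors explicitly. Triangular and general spectral factors are treated in Sections 2.2 and 2.3, and Cholesky factors in Section 2.4. Section 3 returns to the LQR problem.

## Notation

**Basic notation.** We write $\ell_{2+}^n$ for the square-summable sequences $(z[0],z[1],\ldots)$ in $\mathbb R^n$, with the convention that $z[t]=0$ for $t<0$. Matrices of operators are in boldface, and $^*$ denotes the adjoint. The indicator function of a set $A$ is $1_A$. Logarithms are to base two unless indicated. A tree is *subcubic* if all its vertex degrees are at most three.

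**Shift operators.** The forward and backward shifts are $(\mathfrak qz)[t]=z[t+1]$ and $(\mathfrak q^*z)[t]=z[t-1]$ for $t\ge0$. The monomials $(\mathfrak q^*)^i\mathfrak q^j$ are linearly independent, and $\mathbb R[\mathfrak q,\mathfrak q^*]$ is their span. Those with $i=0$ span $\mathbb R[\mathfrak q]$, and those with $i=j$ span $\mathbb R_\infty$. We write $\operatorname{nnz}(\mathbf L)$ for the number of non-zero entries of $\mathbf L$, and $\operatorname{size}(\mathbf L)$ for the total number of non-zero coefficients in these entries.

## 2 Results

We work with the following time invariant members of the class studied in [3].

**Definition 1.** Let $(V,E)$ be a tree with $m$ edges. A *delay matrix* on this tree has rows indexed by $V$, columns indexed by $E$, and entries
$$\mathbf M_{ve}=\begin{cases}\alpha_{ve}(\mathfrak q^*)^{k_{ve}}&\text{if }v\in e,\\ \mathbf 0&\text{otherwise,}\end{cases}$$
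with real *weights* $\alpha_{ve}\neq0$ and integer *delays* $k_{ve}\geq0$. The *total delay* is $\tau=\sum k_{ve}$. The matrix has *unit delays* if every edge has delay 0 at one end and delay 1 at the other. The edge is then directed towards the end with delay 1.

**Definition 2.** A *factor* is an invertible $m\times m$ matrix of operators $\mathbf L$ with $\mathbf L\mathbf L^*=\mathbf M^*\mathbf M$.

1. A *spectral factor* is a factor with entries in $\mathbb R[\mathfrak q]$. It is *triangular* if its matrix of constant coefficients is lower triangular after permuting rows and columns.
2. A *Cholesky factor* for an ordering $\prec$ of $E$ is a factor that is lower triangular in this ordering, has entries in $\mathbb R[\mathfrak q,\mathfrak q^*]$, and has positive definite diagonal entries in $\mathbb R_\infty$. It is *sparsity preserving* if $\mathbf L_{fe}=\mathbf 0$ whenever $e$ and $f$ have no common vertex.

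Indexing by edges absorbs the permutation matrix of [3]. Our notion of a triangular spectral factor is weaker than the one used there, so the lower bounds cover both.

### 2.1 Describing all the factors

In this section we reduce both factorisation problems to finite dimensional geometry. Since the graph is a tree, we can assign integer *levels* to the vertices and edges so that
$$k_{ve}=\lambda(e)-\lambda(v)\quad\text{whenever }v\in e.$$
If all delays are at most $D$, the levels of adjacent edges differ by at most $D$. Let $E_s=\{e:\lambda(e)\le s\}$.

For the same reason there are non-zero numbers $w_v$ with $\alpha_{ue}w_u+\alpha_{ve}w_v=0$ for every edge $e=\{u,v\}$. Put $\mu(A)=\sum_{v\in A}w_v^2$, and give the real functions on $V$ the inner product
$$\langle\phi,\psi\rangle=\sum_vw_v^2\,\phi(v)\psi(v).$$
Means are taken with respect to $\mu$. Define $g_e(v)=\alpha_{ve}/w_v$ for $v\in e$, and $g_e(v)=0$ otherwise. Then
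$$\langle g_e,\psi\rangle=c_e\big(\psi(u)-\psi(v)\big),\qquad c_e=\alpha_{ue}w_u\neq0.\tag{2}$$
Hence for any $F\subseteq E$, the span of $\{g_e:e\in F\}$ consists of the functions with mean zero on every component of $(V,F)$. This space has dimension $|F|$, so the $g_e$ are linearly independent.

Let $\mathcal V$ be the span of all the $g_e$, and $\mathcal V_s$ the span of those with $e\in E_s$. Let $\mathcal W_s$ be the orthogonal complement of $\mathcal V_{s-1}$ in $\mathcal V_s$, and $\Pi_s$ the orthogonal projection onto it. Thus $\mathcal W_s$ consists of the functions that are constant on each component of $(V,E_{s-1})$ and have mean zero on each component of $(V,E_s)$.

For disjoint non-empty $A,B\subseteq V$, let $h_{A,B}$ be the unit vector in the direction of
$$1_A/\mu(A)-1_B/\mu(B).$$
This is an unbalanced Haar function, as in [5].

Given $z\in\ell_{2+}^m$, define its *slices*
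$$y^{(s)}=\sum_{e\in E_s}z_e[s-\lambda(e)]\,g_e\in\mathcal V_s .$$
We have $(\mathbf Mz)_v[t]=w_v\,y^{(t+\lambda(v))}(v)$, and $y^{(s)}(v)=0$ for $s<\lambda(v)$. Therefore
$$\|\mathbf Mz\|^2=\sum_s\|y^{(s)}\|^2.\tag{3}$$
Each sample $z_e[t]$ occurs in exactly one slice. So $z\mapsto(y^{(s)})_s$ is a bounded bijection onto $\bigoplus_s\mathcal V_s$, with bounded inverse.

**Lemma 1.** *The spectral factors are precisely the matrices*
$$\mathbf L_{ej}=\sum_{s\le\lambda(e)}\langle g_e,\Pi_s\psi_j\rangle\,\mathfrak q^{\lambda(e)-s},\tag{4}$$
*where $\psi_1,\ldots,\psi_m$ is an orthonormal basis of $\mathcal V$.*

*Proof.* Let $\mathbf L$ be given by (4). Since $\Pi_sg_e=0$ for $s>\lambda(e)$,
$$(\mathbf L^*z)_j[t]=\Big\langle\psi_j,\sum_s\Pi_sy^{(t+s)}\Big\rangle .$$
Now $\mathcal V_\sigma=\bigoplus_{s\le\sigma}\mathcal W_s$. The map that sends $(y^{(\sigma)})_\sigma$ to $(\sum_s\Pi_sy^{(t+s)})_{t\ge0}$ only regroups these orthogonal summands, so it is unitary onto the square-summable sequences in $\mathcal V$. Hence $\mathbf L^*$ is invertible, and $\|\mathbf L^*z\|=\|\mathbf Mz\|$ by (3). Thus $\mathbf L$ is a spectral factor.

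The converse is the usual uniqueness argument. If $\tilde{\mathbf L}$ is another spectral factor, then $\mathbf U=\tilde{\mathbf L}^*(\mathbf L^*)^{-1}$ is unitary and commutes with $\mathfrak q^*$. It maps the range of $\mathfrak q^*$ onto itself, and so preserves the sequences supported at $t=0$. It acts on these as an orthogonal matrix $Q$, and by commutation it acts as $Q$ at every time. Hence $\tilde{\mathbf L}$ is given by (4) with the basis $\tilde\psi_i=\sum_jQ_{ij}\psi_j$. ∎

We next describe the Cholesky factors. Fix an ordering $\prec$.

- For $s\ge\lambda(e)$, let $C_e^s$ be the component containing $e$ of the forest $\{f\in E_s:f\preceq e\}$.
- These subtrees increase with $s$ to a subtree $C_e$, the *cluster* of $e$. Write $|C_e|$ for its number of vertices.
- Let $\partial C_e$ be the set of edges with exactly one end in $C_e$.
- Let $\nu_e$ be the number of distinct subtrees among the $C^s_e$.

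Directly from the definitions,
$$\nu_e\le|C_e|\qquad\text{and}\qquad\nu_e\le1+\max_{f\in C_e}\lambda(f)-\lambda(e),\tag{5}$$
where the maximum is over the edges of $C_e$. Call the ordering *sorted* if the levels are non-decreasing along it. Part (i) below is the operator version of the classical description of fill-in by paths [6].

**Lemma 2.** *Every ordering has a unique Cholesky factor $\mathbf L$, and the following hold.*

*(i) The non-zero entries of column $e$ are exactly those in row $e$ and in the rows $\partial C_e$.*

*(ii) The entry $\mathbf L_{ee}$ has exactly $\nu_e$ non-zero coefficients. Every other entry of column $e$ has at most $\nu_e$.*

*(iii) $\mathbf L$ is sparsity preserving if and only if every final segment of the ordering is a connected set of edges.*

*(iv) If the ordering is sorted, then $\mathbf L$ is a triangular spectral factor and $\operatorname{size}(\mathbf L)=\operatorname{nnz}(\mathbf L)$. Every triangular spectral factor arises in this way, up to the order and signs of its columns.*

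**Remark 1.** By (iii) and (iv), a sparsity preserving triangular spectral factor exists exactly when each non-empty set $\{e:\lambda(e)\ge s\}$ is connected. The path in [3, Theorem 3] has levels $2,1,1,2$, and so fails this test.

*Proof.* For each $s$, apply the Gram–Schmidt process to $\{g_e:e\in E_s\}$ in the order $\prec$. Call the resulting vectors $\phi_e^s$. Deleting $e$ splits $C_e^s$ into two parts $A$ and $B$, and the description of spans after (2) gives $\phi_e^s=\pm h_{A,B}$.

Put $\gamma_{fe}(s)=\langle g_f,\phi_e^s\rangle$ if $e,f\in E_s$, and $\gamma_{fe}(s)=0$ otherwise. Define
$$\mathbf L_{fe}=\sum_{s\ge\max\{\lambda(e),\lambda(f)\}}\big(\gamma_{fe}(s)-\gamma_{fe}(s-1)\big)(\mathfrak q^*)^{s-\lambda(f)}\mathfrak q^{s-\lambda(e)}.\tag{6}$$
The sum is finite, and $\mathbf L$ is lower triangular. Telescoping gives, for $s\ge\lambda(e)$,
$$(\mathbf L^*z)_e[s-\lambda(e)]=\sum_f\gamma_{fe}(s)\,z_f[s-\lambda(f)]=\langle\phi_e^s,y^{(s)}\rangle.\tag{7}$$
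So $\mathbf L\mathbf L^*=\mathbf M^*\mathbf M$ by (3). The entry $\mathbf L_{ee}\in\mathbb R_\infty$ multiplies the sample at time $s-\lambda(e)$ by
$$\gamma_{ee}(s)=|c_e|\sqrt{1/\mu(A)+1/\mu(B)}>0.\tag{8}$$
Thus $\mathbf L$ is a Cholesky factor.

If $\tilde{\mathbf L}$ is another, then $\mathbf L^{-1}\tilde{\mathbf L}$ is unitary, and both it and its inverse are lower triangular. It is therefore diagonal, which gives $\tilde{\mathbf L}_{ee}^2=\mathbf L_{ee}^2$. Positive definiteness then gives $\tilde{\mathbf L}=\mathbf L$.

(i) Let $e,f\in E_s$ be distinct. By (2), $\gamma_{fe}(s)\neq0$ exactly when $f$ has precisely one end in $C_e^s$. Such an $f$ satisfies $f\succ e$, so it is not an edge of $C_e$ and must lie in $\partial C_e$. Conversely, every $f\in\partial C_e$ has this property for large $s$.

(ii) The coefficients in (6) are the jumps of $\gamma_{fe}$. After the first index in the sum, a jump can occur only when $C_e^s$ grows. By (8), $\gamma_{ee}$ jumps at $s=\lambda(e)$ and strictly decreases every time $C_e^s$ grows.

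(iii) Suppose every final segment is connected, and let $f\in\partial C_e$. An edge strictly between $e$ and $f$ in the tree would lie in $C_e$, and so precede $e$. It would also lie in the final segment starting at $e$. So there is no such edge, and $e$ and $f$ are adjacent.

Conversely, suppose some final segment is disconnected. Take a closest pair $e\prec f$ of its edges from different components. The path between them is non-empty and consists of edges preceding the segment. Hence $f\in\partial C_e$, although $e$ and $f$ are not adjacent.

(iv) For a sorted ordering, $\phi_e^s=\phi_e$ does not depend on $s\ge\lambda(e)$, and it lies in $\mathcal W_{\lambda(e)}$. Then (6) reduces to $\langle g_f,\phi_e\rangle\mathfrak q^{\lambda(f)-\lambda(e)}$ for $f\succeq e$. This is (4) for the basis $(\phi_e)$.

For the converse, the constant coefficient in (4) is $\langle\hat g_e,\psi_j\rangle$, where $\hat g_e=\Pi_{\lambda(e)}g_e$. The $\hat g_e$ of level $s$ form a basis of $\mathcal W_s$. Triangularity says that, up to order and signs, the $\psi_j$ are the Gram–Schmidt vectors of the $\hat g_e$ in some ordering. Different levels are orthogonal, so these vectors do not change if we sort the ordering while keeping the order within each level. In a sorted ordering, corresponding initial segments of $(\hat g_e)$ and $(g_e)$ have the same span. The $\psi_j$ are therefore the vectors $\pm\phi_e$. ∎

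### 2.2 Triangular spectral factors

Lemma 2 shows that time invariance forces the edges to be eliminated by level. We now show that this can be the worst possible ordering.

For $m\ge3$, let $\mathcal B_m$ be the subcubic tree with vertices $0,\ldots,m$ and edges
$$e_j=\{j,\pi(j)\},\qquad\pi(j)=\max\{0,\lfloor j/2\rfloor-1\},\qquad j=1,\ldots,m.$$
The root 0 has children $1,2,3$, and a vertex $i\ge1$ has children $2i+2$ and $2i+3$ when these exist. If $m=3(2^d-1)$, all the leaves have depth $d$. Define
$$\beta(m)=\sum_{j=1}^m\big(1+\min\{j+3,\,m-j\}\big)=\frac{m^2}4+O(m).$$
For odd $m\ge3$, $\beta(m)=(m^2+10m-15)/4$.

**Theorem 1.** *(i) On a subcubic tree, every Cholesky factor has at most $\beta(m)$ non-zero entries. In particular there is a triangular spectral factor of size at most $\beta(m)$.*

*(ii) Let $m=3(2^d-1)$, and give $\mathcal B_m$ unit delays with every edge directed towards the root. For any weights, every triangular spectral factor has exactly $\beta(m)$ non-zero entries.*

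*Proof.* (i) The cluster of the $j$-th edge has $i\le j$ edges. It therefore has at most $3(i+1)-2i\le j+3$ boundary edges. These all come later in the ordering, so there are also at most $m-j$ of them. Now apply Lemma 2(i) and (iv).

(ii) We may take the level of an edge to be the depth of its end furthest from the root. In any sorted ordering the first $j$ edges form a subtree containing the root, and this is the cluster of the $j$-th edge. The $(m-3)/2$ edges that do not meet a leaf come first.

For $j\le(m-3)/2$, all vertices of the cluster have degree three in $\mathcal B_m$, so the cluster has $j+3$ boundary edges. For larger $j$, each of the $m-j$ remaining edges joins a leaf to the cluster. Thus every bound in (i) is attained. By Lemma 2(iv), this covers all triangular spectral factors. ∎

### 2.3 General spectral factors

In this section we drop triangularity. Any orthonormal basis may now be used in (4), including bases that mix different levels. The following theorem shows what this freedom can achieve.

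**Theorem 2.** *(i) Every delay matrix, on a tree of any degree, has a spectral factor with*
$$\operatorname{size}(\mathbf L)\le\tau+2m\log(m+1)+2m.$$

*(ii) For every large $m$ there is a subcubic tree with unit delays on which, for any weights, every spectral factor satisfies*
$$\operatorname{size}(\mathbf L)\ge2m\log m-O(m\log\log m),\qquad\operatorname{nnz}(\mathbf L)\ge m\log m-O(m\log\log m).$$

*(iii) For all integers $m\ge3$ and $1\le D\le m$ there are delays of at most $D$ on $\mathcal B_m$ such that, for any weights, every spectral factor satisfies*
$$\operatorname{nnz}(\mathbf L)\ge\tau+m-3\ge mD/4-3.$$
*When $D=m$, these delays give $\tau+m-3=\beta(m)$.*

**Remark 2.** Neither $\tau$ nor $2m\log m$ in (i) can be multiplied by a constant smaller than one. For delays of at most $D\le m$, the worst case is $\Theta(m(D+\log m))$, whether entries or coefficients are counted.

**Remark 3.** The lower bounds on $\operatorname{nnz}$ apply to every factor whose adjoint $\mathbf F$ is *either* time invariant *or* causal.

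Suppose first that $\mathbf F$ is Toeplitz, so that $\mathfrak q\mathbf F\mathfrak q^*=\mathbf F$. Then
$$\|\mathbf F\mathfrak q^*z\|=\|\mathbf Mz\|=\|\mathfrak q\mathbf F\mathfrak q^*z\|,$$
so $\mathbf F\mathfrak q^*z$ vanishes at time zero. Hence $\mathbf F$ commutes with $\mathfrak q^*$, and the proof of Lemma 1 applies.

Suppose instead that $\mathbf F$ is causal. Its finite sections are square and onto, so its inverse is causal too. The unitary $\mathbf U$ in the proof of Lemma 1 and its adjoint are then both causal, so $\mathbf U$ acts by an orthogonal matrix at each time. At each large time, $\mathbf F$ therefore uses all the coefficients of some spectral factor.

**Remark 4.** Part (ii) is related to the theorem of Cheon and Shader [7] that an $n\times n$ orthogonal matrix with a full column needs about $n\log n$ non-zero entries, as in the Haar basis. Mixing levels leads to redundant frames rather than bases. We therefore use Hansel's covering argument [8], in the form of Lemma 3 in the appendix.

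*Proof of Theorem 2.* (i) Fix $s$ and a component $C$ of $(V,E_s)$. Its vertex set is a union of components $C_1,\ldots,C_l$ of $(V,E_{s-1})$. By Kraft's inequality there is a rooted binary tree with leaves $C_1,\ldots,C_l$, in which every inner node has two children and $C_i$ has depth at most $\lceil\log(|C|/|C_i|)\rceil$.

To each inner node attach $h_{A,B}$, where $A$ and $B$ are the unions of the leaves below its two children. These $l-1$ functions are orthonormal. Over all $C$ they form a basis of $\mathcal W_s$, and over all $s$ a basis of $\mathcal V$. For this basis every non-zero entry in (4) has a single term.

Let $n_s(v)$ be the number of vertices in the component of $v$ in $(V,E_s)$. At most $1+\log(n_s(v)/n_{s-1}(v))$ basis functions in $\mathcal W_s$ are non-zero at $v$, and none are if $s<\lambda(v)$. By (2) and (4), the number of non-zero entries in row $e$ is at most
$$\sum_{v\in e}\ \sum_{s=\lambda(v)}^{\lambda(e)}\Big(1+\log\frac{n_s(v)}{n_{s-1}(v)}\Big)\le\sum_{v\in e}\big(k_{ve}+1+\log(m+1)\big).$$
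Summing over $e$ proves (i).

(ii) Let $d=\lfloor\log(m/\log m)\rfloor$ and $n=2^d$. Take the complete binary tree with $n$ leaves. Extend each leaf by a path of $p$ or $p+1$ edges, so that there are $m$ edges in total. Then $pn\ge m-3n$. Direct every edge towards the root, so that the level of a vertex is its depth.

Consider any spectral factor, written as in (4), and fix $s$ with $d\le s<d+p$. Let $x_1,\ldots,x_n$ be the vertices of depth $s$. Let $T$ be the set of vertices of smaller depth, and put $T'=T\cup\{x_1,\ldots,x_n\}$. The space $\mathcal W_s$ consists of the mean zero functions that are constant on $T$ and vanish outside $T'$.

Write $\chi_j=\Pi_s\psi_j$. Let $e_i$ and $f_i$ be the edges joining $x_i$ to its parent and to its child. By (2), the coefficients with index $s$ in $\mathbf L_{e_ij}$ and $\mathbf L_{f_ij}$ are non-zero multiples of
$$\chi_j(x_i)-\chi_j(T)\qquad\text{and}\qquad\chi_j(x_i),\tag{9}$$
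respectively. The function $\kappa_i=1_{\{x_i\}}/\mu(\{x_i\})-1_{T'}/\mu(T')$ lies in $\mathcal W_s$, and $\chi_j(x_i)=\langle\kappa_i,\psi_j\rangle$. Parseval's identity gives
$$\sum_j\chi_j(x_i)\chi_j(x_{i'})=\langle\kappa_i,\kappa_{i'}\rangle=-\frac1{\mu(T')}<0\qquad(i\ne i').\tag{10}$$
By Lemma 3 with $l=0$, at least $nd$ of the numbers $\chi_j(x_i)$ are non-zero. The rows $f_i$ are different for different $s$, so $\operatorname{nnz}(\mathbf L)\ge pnd$.

To count coefficients, let $l$ be the number of indices $j$ with $\chi_j(T)\ne0$. For such a $j$ the two numbers in (9) cannot both vanish, so these indices contribute at least $ln$ coefficients. For every other $j$ the two numbers are equal. By (10) and Lemma 3, those indices contribute at least $2n\log(n/(l+1))$ coefficients.

Since $l-2\log(l+1)\ge-2$, there are at least $2n(d-1)$ non-zero coefficients with index $s$. Different values of $s$ index different terms of (4), so $\operatorname{size}(\mathbf L)\ge2pn(d-1)$. Both claims now follow from
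$$pn\ge m(1-3/\log m),\qquad d\ge\log m-\log\log m-1 .$$

(iii) In (4), the coefficients with index $s$ in row $e$ are the coordinates of $\Pi_sg_e$ in the basis $(\psi_j)$. For different $s$ these coordinate vectors are orthogonal. They are all supported on the non-zero entries of the row. Therefore
$$\text{row }e\text{ has at least }\big|\{s:\Pi_sg_e\ne0\}\big|\text{ non-zero entries.}\tag{11}$$

On $\mathcal B_m$ choose the levels $\lambda(e_j)=\lambda(j)=\lceil jD/m\rceil$, with $\lambda(0)=0$. The edge $e_j$ then has delay 0 at $j$, and delay $\delta_j=\lambda(j)-\lambda(\pi(j))\le D$ at $\pi(j)$.

The ordering $e_1,\ldots,e_m$ is sorted, and the cluster of $e_i$ has vertices $0,\ldots,i$. By Lemma 2, $\langle g_{e_j},\phi_{e_i}\rangle\ne0$ exactly when $\max\{1,\pi(j)\}\le i\le j$. Since $\phi_{e_i}\in\mathcal W_{\lambda(i)}$, it follows that $\Pi_{\lambda(i)}g_{e_j}\ne0$ for all these $i$.

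Consecutive values of $\lambda$ differ by at most one, and $\lambda(1)=1$. These $i$ therefore give $1+\delta_j$ distinct levels if $j\ge4$, and $\delta_j$ distinct levels if $j\le3$. By (11), $\operatorname{nnz}(\mathbf L)\ge\tau+m-3$. Moreover
$$1+\delta_j\ge(j-\pi(j))D/m\ge jD/(2m),$$
so $\tau+m\ge mD/4$.

If $D=m$, all edge levels are distinct. The count $\tau+m-3$ is then the number of pairs with $1\le i\le j\le\min\{m,2i+3\}$, which is $\beta(m)$. ∎

### 2.4 Comparison with Cholesky factorisation

On a subcubic tree, a sparsity preserving Cholesky factor has $O(m)$ entries. By Lemma 2 its size is $O(m^2)$, and part (i) below shows that this order is attained. Such factors can thus be much larger than the best spectral factor. The remaining parts show that a little fill-in reverses the comparison.

**Theorem 3.** *(i) Let $m$ be even, and take a path with unit delays and all edges directed towards the middle vertex. For any weights, every sparsity preserving Cholesky factor has size at least $m^2/8$.*

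*(ii) Suppose all degrees are at most $\Delta$, where $\Delta\ge3$, and all delays are at most $D$. The ordering in Algorithm 1 gives*
$$\operatorname{nnz}(\mathbf L)\le\Delta m,\qquad\operatorname{size}(\mathbf L)\le\Delta(1+3D)m.$$

*(iii) Every subcubic tree has an ordering that gives, for all weights and delays,*
$$\operatorname{nnz}(\mathbf L)\le5m,\qquad\operatorname{size}(\mathbf L)\le25(m+1)\log(m+1).$$

*(iv) Let $m=2n+1\ge3$, and take $\mathcal B_m$ with the delays of Theorem 2(iii) for $D=m$. For any weights, every Cholesky factor has size at least $n\log n$.*

The ordering in (iii) is a form of nested dissection [9]. The ordering in (ii) combines the levels with the decomposition of a tree into longest paths, which is used for example in [10].

To describe it, root the tree at a leaf. The *branch* with *top edge* $f$ consists of $f$ and all the edges below it. Its *height* $p(f)$ is the number of edges in a longest downward path starting with $f$. The whole tree is a branch.

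> **Algorithm 1: ordering the branch with top edge $f$.**
>
> Choose a longest downward path $f_1=f,f_2,\ldots,f_p$, where $f_i=\{v_{i-1},v_i\}$. The remaining edges form side branches attached at $v_1,\ldots,v_{p-1}$. For $i\ge2$, let $\operatorname{key}(f_i)$ be the largest level among $f_i$ and the edges of the side branches at $v_{i-1}$ and $v_i$.
>
> 1. List the side branches by non-decreasing height, ordering each one recursively.
> 2. List $f_2,\ldots,f_p$ by non-decreasing key.
> 3. List $f_1$.

*Proof of Theorem 3.* (i) Let $m=2p$. The levels along the path are $p,\ldots,1,1,\ldots,p$. Consider the half that does not contain the last edge of the ordering. By Lemma 2(iii), it is eliminated from the outside in.

If $e$ is its edge of level $i$, the subtrees $C_e^i,\ldots,C_e^p$ are therefore distinct. By Lemma 2(ii), the diagonal entries of this half contain at least $p(p+1)/2\ge m^2/8$ coefficients.

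(ii) The paths chosen during the recursion partition $E$. Hence the heights of their top edges sum to $m$.

First let $f$ be the top edge of a side branch attached at $v_i$. Both path edges at $v_i$ come after $f$. So $C_f$ consists of the branch of $f$ and the side branches at $v_i$ that were listed earlier, all of height at most $p(f)$. Every edge of $C_f$ can thus be reached from $f$ in at most $p(f)$ steps between adjacent edges. All its boundary edges meet $v_i$. By (5),
$$\nu_f\le1+Dp(f),\qquad|\partial C_f|\le\Delta-1.$$
The same bounds hold for the top edge of the whole tree.

Now consider $f_i$ with $i\ge2$. Since $f_1$ comes later, $C_{f_i}$ consists of a run of consecutive path edges, together with the side branches at their ends. Each edge in the run has key at most $\operatorname{key}(f_i)$. So no edge of the cluster has level above $\operatorname{key}(f_i)$.

Let $p_i$ be the largest height of a side branch at $v_i$, or zero if there is none. Then $\operatorname{key}(f_i)\le\lambda(f_i)+D\max\{p_{i-1},p_i\}$, and
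$$\nu_{f_i}\le1+D(p_{i-1}+p_i),\qquad|\partial C_{f_i}|\le2.$$

The height of each top edge appears at most three times in these bounds, so $\sum_e\nu_e\le(1+3D)m$. By Lemma 2, column $e$ has at most $\Delta$ entries, each with at most $\nu_e$ coefficients.

(iii) We order a subtree $C$ with $|C|\ge2$ and $|\partial C|\le4$ recursively, starting from the whole tree. Choose an edge $e$ of $C$, order the two parts obtained by deleting it, and list $e$ last. Then $C_e=C$. The edge is chosen as follows.

- Suppose $|\partial C|\le3$. Take a vertex whose removal leaves components with at most $|C|/2$ vertices each, and let $e$ join it to the largest of them. That component has at least $\lceil(|C|-1)/3\rceil\ge|C|/4$ vertices. So both parts have at most $3|C|/4$ vertices and at most four boundary edges.
- Suppose $|\partial C|=4$. The smallest subtree containing $\partial C$ has four leaves, and hence exactly two vertices of degree three. Let $e$ lie between these two vertices. Both parts then have three boundary edges.

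Every cut of the second kind directly follows one of the first kind. So each vertex lies in at most $2\log_{4/3}(m+1)$ clusters. Each column has at most five entries, and (5) gives
$$\operatorname{size}(\mathbf L)\le5\sum_e|C_e|\le10(m+1)\log_{4/3}(m+1)\le25(m+1)\log(m+1).$$

(iv) Here $\lambda(e_j)=j$. The *inner* vertices $0,\ldots,n-1$ have degree three, and all other vertices are leaves. Fix any ordering. Let $e$ join two inner vertices, and let $a_e$ be the number of inner vertices in $C_e$.

These vertices form a subtree with $a_e+2$ boundary edges. Each such edge either lies in $\partial C_e$, or is an edge $e_j$ of $C_e$ with $j\ge n$. In the second case all the edges between $e$ and $e_j$ have level below $n$, so $e_j$ enters $C_e^s$ exactly at $s=j$. These times are distinct. Hence column $e$ has at least $\nu_e+|\partial C_e|\ge a_e$ coefficients.

Taken in order, the edges between inner vertices merge the $n$ inner vertices into a single set, two sets at a time. This defines a binary tree with $n$ leaves, and $\sum_ea_e$ is the sum of its leaf depths. By Kraft's inequality and convexity, this sum is at least $n\log n$. ∎

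## 3 Application in control

In this section we interpret the bounds for the transportation problems of [3, Section 3]. There each vertex is a storage facility, each edge is a link with a one step delay, and $r\in(0,1)$ is a discount factor. The LQR problem reduces to (1), with optimal input $u=(\mathbf 1-r\mathfrak q^*)z$. The matrix $\mathbf M$ has unit delays, with weight $-1$ at the sender of each link and weight $r$ at its receiver.

Both of our measures have a computational meaning when (1) is solved by back substitution. By (7), each entry of a Cholesky factor acts as a shift with a time dependent gain. The work per slice is therefore $O(\operatorname{nnz}(\mathbf L))$, while $\operatorname{size}(\mathbf L)$ counts the numbers that specify the gains. The next result gives one network on which the triangular spectral factors and the factors of [3] are all quadratically large.

**Corollary 1.** *Let $n=3(2^d-1)$. Extend two leaves of $\mathcal B_n$ by paths of $n$ links each, and direct all $m=3n$ links towards the root. For every $r\in(0,1)$:*

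1. *every triangular spectral factor has at least $m^2/36$ non-zero entries;*
2. *every sparsity preserving Cholesky factor has at least $m^2/18$ coefficients;*
3. *Algorithm 1 gives a Cholesky factor with at most $3m$ entries and $12m$ coefficients.*

*Proof.* A sorted ordering lists the edges of $\mathcal B_n$ first, and adding the paths does not shrink the boundaries of their clusters. So the first count is at least $\beta(n)\ge n^2/4$, by Theorem 1 and Lemma 2.

One of the two paths does not contain the last edge of the ordering. The proof of Theorem 3(i) applies to that path, and gives at least $n^2/2$ coefficients.

The last claim is Theorem 3(ii) with $\Delta=3$ and $D=1$. ∎

All our lower bounds concern exact factors of $\mathbf M^*\mathbf M$, written out entry by entry. They do not restrict other representations of the optimal feedback, such as the one in [4].

## 4 Conclusions

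We have found the worst case size of spectral factors for delay matrices on subcubic trees, including the leading constants for unit delays and for unrestricted delays. With the right ordering, the non-commutative Cholesky factorisation improves on every spectral factor by a factor of order $\log m$ on the worst unit delay networks, and by a factor of order $m/\log m$ on our example with long delays. Two finer questions remain open. For unit delays, the leading constant for non-zero entries of spectral factors lies between 1 and 2. For Cholesky factors, we have not determined the exact dependence on $D$ between the bounded and unrestricted cases.

## Appendix: Pairwise obtuse vectors are not sparse

Theorem 2(ii) relies on the lemma below. It applies the random deletion argument associated with Hansel's lemma [8] to sign patterns, while allowing a few coordinates to go uncounted.

**Lemma 3.** *Let $a_1,\ldots,a_n\in\mathbb R^N$ and $b_1,\ldots,b_n\in\mathbb R^l$, where $l\ge0$. Suppose that*
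$$a_i^\top a_{i'}+b_i^\top b_{i'}<0\qquad\text{for all }i\ne i'.$$
*Then the vectors $a_i$ have at least $n\log(n/(l+1))$ non-zero coordinates in total.*

*Proof.* At most $l+1$ vectors in $\mathbb R^l$ can have pairwise negative inner products. Indeed, any $l+2$ vectors satisfy a non-trivial relation $\sum c_ib_i=0$ with $\sum c_i=0$. The vector
$$x=\sum_{c_i>0}c_ib_i=\sum_{c_i<0}|c_i|b_i$$
is then given by two non-empty sums. Pairwise negative inner products would imply $x^\top x<0$.

Now choose $\sigma\in\{-1,1\}^N$ uniformly at random. Say that $i$ survives if every non-zero coordinate of $a_i$ has the sign prescribed by $\sigma$. If $a_i$ has $n_i$ non-zero coordinates, this happens with probability $2^{-n_i}$.

Two distinct survivors satisfy $a_i^\top a_{i'}\ge0$, and hence $b_i^\top b_{i'}<0$. So there are never more than $l+1$ survivors, and $\sum_i2^{-n_i}\le l+1$. By convexity,
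$$n\,2^{-\frac1n\sum_in_i}\le l+1,$$
which is the claim. ∎
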